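# Competitive Investment in HetNets: the Exact Welfare Loss and the Value of Spectrum Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless service providers (SPs) decide how many small-cells to build, and then how to divide their spectrum between macro- and small-cells. We determine how much social welfare can be lost when competing SPs make these decisions. The model has any number of SPs, convex investment costs, market-clearing prices, and users with a common $\alpha$-fair utility, $0<\alpha<1$. For arbitrary coverage patterns and spectrum constraints, every pure or mixed equilibrium attains an explicit fraction $\eta(\alpha)\ge 1/3$ of the optimal welfare under the same constraints. This fraction is best possible for every $\alpha$. In the single-area market of Chen, Berry, Honig and Subramanian, the best guarantee valid for all $\alpha$ is exactly $1/e$. In that market, spectrum constraints can raise welfare by inducing investment. A regulator who knows demand and costs, and fixes only the bandwidth splits, can guarantee a fraction $(2-\alpha)(1-\alpha)^{(1-\alpha)/\alpha}>2/e$ of the unconstrained optimum. No choice of constraints guarantees more.

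## I. Introduction

In a heterogeneous network (HetNet), small-cell capacity is the product of two inputs: the density of the cells and the bandwidth assigned to them. The first requires investment, and the second is taken from the macro-cells. Regulators usually leave investment to the SPs but may constrain the use of spectrum. Two questions follow. How far from the social optimum can the market end up? And do spectrum constraints move it closer or further away?

Chen, Berry, Honig and Subramanian [1] pose these questions in a game of investment, bandwidth allocation and pricing. They solve the investment problem of a monopolist. Under competition they treat two identical SPs with a binary investment choice, and show numerically that equilibria can be inefficient. Separately, with investment sunk, they show that reserving spectrum for small-cells cannot raise welfare and may lower it. They leave open both competition with continuous investment and the interaction of investment with spectrum constraints.

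Backward induction is hard in this game. With unequal densities, the bandwidth equilibrium generally has no closed form. Payoffs have kinks where fixed users start to use macro-cells, and small-cells have increasing returns to scale. An SP that changes its investment also changes how its rivals allocate spectrum.

We obtain sharp answers without solving the bandwidth subgames. However a rival reacts, it can use only the capacity it has installed. The rival could also have sold that capacity in the equilibrium itself, so its value is bounded by equilibrium revenue. With $\alpha$-fair utilities, users receive a surplus proportional to that revenue. A strong reaction to new investment is therefore possible only when welfare is already high.

### A. Contributions

All results assume a common $\alpha$-fair utility, convex investment costs and market-clearing prices.

1. *Exact worst-case welfare in general networks:* We allow any number of asymmetric SPs, regions, bands and user classes, with arbitrary coverage and spectrum constraints. For every $\alpha$ we find the exact worst-case ratio $\eta(\alpha)$ of equilibrium welfare to optimal welfare under the same constraints. It is never below $1/3$ (Theorem 1).

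2. *A sharp bound in the single-area market:* For the market of [1], with any number of SPs, continuous investment and spectrum constraints together, the infimum of this ratio over all $\alpha$ is $1/e$ (Theorem 2).

3. *The value of spectrum constraints:* In the single-area market, a small-cell set-aside can nearly double the welfare generated by a monopolist (Proposition 2). With any number of SPs, an informed regulator who may bound the splits from both sides can raise the guarantee from $1/e$ to $2/e$. We find the best such guarantee for every $\alpha$ (Theorem 3).

### B. Related Work

The model of [1] builds on [2], where competition is shown to be efficient with equal sunk densities and no constraints. Unlicensed access is added in [3]. Investment in unlicensed and shared bands is studied with different models in [4], [5]. In the capacity and price games of [6], [7], equilibria can be arbitrarily inefficient.

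Once prices clear the market, our game is related to Cournot competition. Efficiency bounds for a single Cournot market appear in [8]–[11], and for networked markets in [12]. These concern simultaneous quantity choices. In our game, investment is observed before a shared resource is allocated, and users link the markets by choosing among them. The constants $\rho$ and $\kappa$ below are the classical consumer and total surplus ratios of a monopolist facing isoelastic demand; see [8], [9]. Inequality (19) is a market-share estimate of the kind used in [9], [10].

Summing the payoffs of suitable deviations is the smoothness method of [13]. Integrating over a family of deviations is familiar from auction theory [14]. Our extremal network uses an equal-profit demand curve, a device used for Cournot markets in [15]. Here that curve arises as a residual demand created by uneven macro-cell coverage.

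Section II gives the model. Sections III and IV study investment and spectrum constraints, respectively, and Section V concludes. Proofs are in the appendices.

## II. System Model

Fix $\alpha\in(0,1)$ and write
$$\beta=1-\alpha,\qquad \gamma=\beta/\alpha,\qquad \rho=\beta^{\gamma},\qquad \kappa=(1+\beta)\rho .$$
We use the convention $0\cdot\infty=0$. We will often use the identities $\beta^{1/\alpha}=\beta\rho$ and
$$\max_{r\ge0}\,(r^\beta-cr)=\alpha\rho\,c^{-\gamma}\qquad(c>0). \tag{1}$$

### A. SPs

There are $N$ SPs and a finite set of *services* $\mathcal K=\mathcal M\cup\mathcal S$. A service in $\mathcal M$ is macro-cell access in some area, and a service in $\mathcal S$ is small-cell access in some area. Several SPs may supply the same service.

SP $i$ chooses a density $\lambda_{ik}\ge0$ for each $k\in\mathcal S$. It holds a finite set $\mathcal L_i$ of licenses. It assigns a fraction $b_\ell$ of license $\ell$ to small-cells and the rest to macro-cells. Its capacity vector $z_i$ is
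$$z_{ik}=\sum_{\ell\in\mathcal L_i}B_{\ell k}(1-b_\ell)\quad(k\in\mathcal M),\qquad 
z_{ik}=\lambda_{ik}\sum_{\ell\in\mathcal L_i}B_{\ell k}b_\ell\quad(k\in\mathcal S).$$
The constants $B_{\ell k}\ge0$ account for bandwidth, spectral efficiency and license area. Total capacity is $z=\sum_i z_i$.

### B. Users and Prices

There are finitely many user classes. Class $u$ has mass $n_u>0$ and can access a nonempty set $\mathcal K_u$ of services. Every service is accessible to some class. A user with rate $r$ has utility $r^\beta/\beta$, and so demands $p^{-1/\alpha}$ at price $p$.

Given $z$, let $r_u$ be the per-user rates that maximize total utility subject to access and capacity. They are unique by strict concavity. In an optimal allocation all capacity is used, and each service supplies only the lowest-rate classes that can access it. Define
$$p_k(z)=\max_{u:\,k\in\mathcal K_u}r_u^{-\alpha},\qquad R(z)=\sum_u n_ur_u^\beta .$$
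These prices clear the market: users buy their demand from their cheapest accessible services, and all capacity is sold. Total utility is $R(z)/\beta$.

**Lemma 1.** *For capacity vectors $z,z',w$ and $t>0$:*

(a) *$z\cdot p(z)=R(z)$, $\;R(tz)=t^\beta R(z)$, and $p(tz)=t^{-\alpha}p(z)$.*

(b) *$R(z')\le\alpha R(z)+\beta\, z'\cdot p(z)$.*

(c) *If $z\le z'$, then $p(z)\ge p(z')$.*

(d) *The revenue $w\cdot p(w+z)$ is continuous in $(w,z)$ and is at most $(\sum_un_u)^\alpha\sum_kw_k^\beta$.*

The proof is in Appendix A.

### C. Spectrum Constraints and Investment Costs

Each $b_\ell$ must lie in a nonempty compact set $\mathcal B_\ell\subseteq[0,1]$. Flexible use is $[0,1]$, and the small-cell set-aside of [1] is $[b^0,1]$. A macro-cell coverage obligation gives an upper bound on $b_\ell$. An indivisible carrier is $\{0,1\}$.

SP $i$ pays $I_i(\lambda_i)=\sum_{k\in\mathcal S}I_{ik}(\lambda_{ik})$. Each $I_{ik}:[0,\infty)\to[0,\infty)$ is convex, vanishes at zero, and is not identically zero. This includes the linear costs of [1].

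### D. The Single-Area Market

The market of [1] has one macro-cell service, one small-cell service, and one license per SP. SP $i$ supplies $x_i=B_i(1-b_i)$ and $y_i=\lambda_iB_ib_i$, where $B_i>0$. The totals are $X$ and $Y$. A mass $N_m>0$ of mobile users can access only macro-cells, and a mass $N_f>0$ of fixed users can access both services.

The two classes receive total rates
$$m=\min\Big\{X,\ \frac{N_m(X+Y)}{N_m+N_f}\Big\},\qquad s=X+Y-m .$$
The prices are $p_M=P_m(m)$ and $p_S=P_f(s)$, where $P_m(m)=(N_m/m)^\alpha$ and $P_f(s)=(N_f/s)^\alpha$. Revenue is $R_m(m)+R_f(s)$, where $R_m(m)=mP_m(m)$ and $R_f(s)=sP_f(s)$.

If $Y/N_f\ge X/N_m$, service is *separate*: $m=X$, $s=Y$ and $p_M\ge p_S$. Otherwise service is *mixed* and $p_M=p_S$.

### E. Sequential Game and Social Welfare

The game has three stages:

1. The SPs simultaneously choose densities, which all then observe.
2. The SPs simultaneously choose bandwidth splits.
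3. Prices clear the market, and SP $i$ earns $z_i\cdot p(z)-I_i(\lambda_i)$.

Market clearing is the outcome of the pricing stage in [1], [2]. We take it as part of the model.

Strategies may be randomized and may depend on public random signals. An *equilibrium* is any Nash equilibrium of this dynamic game, so our guarantees apply to every subgame perfect equilibrium. The examples that show tightness are subgame perfect. Public signals are needed only for the next statement, proved in Appendix A.

**Proposition 1.** *With public randomization, a subgame perfect equilibrium exists. In every equilibrium, expected costs and revenues are finite and expected profits are nonnegative.*

In an equilibrium, let $\bar R$, $\bar C$ and $\Pi=\bar R-\bar C$ denote expected total revenue, cost and profit. Social welfare is $\mathrm{SW}=\bar R/\beta-\bar C$. We work with
$$V:=\beta\,\mathrm{SW}=\beta\Pi+\alpha\bar R\ \ge\ \Pi\ \ge\ 0. \tag{2}$$

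Let $\mathrm{SW}^*$ be the maximum welfare over all densities and permitted splits. It is attained, because welfare is continuous and costs outgrow utility. Stars denote quantities at a maximizer, so that $\beta\,\mathrm{SW}^*=R^*-\beta C^*$. When $\mathrm{SW}^*>0$, the *efficiency* of the equilibrium is $\mathrm{SW}/\mathrm{SW}^*$.

## III. The Impact of Investment on Social Welfare

### A. General Networks

Let $\tau\in(0,1)$ be the unique solution of
$$\beta\tau+\alpha\tau^2\Big(2+\beta\ln\frac{1-\alpha\tau}{\beta\tau}\Big)=1, \tag{3}$$
and define
$$\eta(\alpha)=\tau^2(1-\alpha\tau)^{\gamma}. \tag{4}$$

**Theorem 1.** *In the model of Section II, the following hold for every $\alpha\in(0,1)$.*

1. *Every equilibrium of every network satisfies $\mathrm{SW}\ge\eta(\alpha)\,\mathrm{SW}^*$.*
2. *For every $\epsilon>0$, some network with linear costs has a subgame perfect equilibrium with efficiency below $\eta(\alpha)+\epsilon$. The example has no spectrum constraints if $\alpha\le1/2$, and has indivisible licenses if $\alpha>1/2$.*
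3. *$\eta(\alpha)\ge1/3$.*

Part 1 is proved in Appendix B, and parts 2 and 3 in Appendix C. Numerically, the minimum of $\eta$ is about $0.342$, near $\alpha=1/3$.

In the extremal network nobody invests. Each SP would have to give up macro-cell revenue in order to operate small-cells. The existing macro-cell coverage is uneven, in such a way that a whole range of deployments earns almost the same profit and none quite covers the loss. A planner would replace that coverage with small-cells and obtain $1/\eta$ times the welfare, in the limit.

### B. The Single-Area Market

Without uneven coverage, the uniform guarantee improves.

**Theorem 2.** *In the single-area market, with any number of SPs and any spectrum constraints, every equilibrium has efficiency at least*
$$\frac{\rho}{1+\alpha\rho^{1/\alpha}}>\frac1e .$$
*There are markets with linear costs and no constraints whose equilibrium efficiency is at most $\rho+\epsilon$, for any $\epsilon>0$. Since $\rho\to1/e$ as $\alpha\to0$, the infimum of the efficiency over all $\alpha$ and all single-area markets is exactly $1/e$.*

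The proof is in Appendix D. For a given $\alpha$ the two bounds differ by the factor $1+\alpha\rho^{1/\alpha}$, which tends to one exponentially fast in $1/\alpha$. Table I lists some values.

**Table I. Welfare guarantees, rounded to three decimals.**

| $\alpha$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| General networks, exact ($\eta$) | 0.354 | 0.342 | 0.348 | 0.372 | 0.428 |
| Single area, lower bound | 0.387 | 0.427 | 0.444 | 0.447 | 0.462 |
| Single area, upper bound ($\rho$) | 0.387 | 0.435 | 0.500 | 0.597 | 0.774 |
| Single area with the best constraints, exact ($\kappa$) | 0.736 | 0.740 | 0.750 | 0.776 | 0.852 |

It is essential that a deployment can be scaled down. With a binary investment choice there is no positive guarantee, even for a monopolist. To see this, let the only positive density be $\lambda_0$, and let its cost equal the largest revenue $R^0$ that it permits. The monopolist does not invest, so welfare does not depend on $\lambda_0$. But $\mathrm{SW}^*\ge\alpha R^0/\beta$, which tends to infinity with $\lambda_0$.

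## IV. The Impact of Spectrum Constraints

We stay in the single-area market and let a regulator choose the sets $\mathcal B_i$ before the game. The benchmark is now $\mathrm{SW}^\circ$, the optimal welfare with no constraints.

### A. Monopoly Scenario

With sunk investment, a set-aside cannot improve on flexible use in the setting of [1]. This conclusion fails when investment responds to the set-aside.

**Proposition 2.** *Let $N_m+N_f=1$, and consider a monopolist with $B=(\alpha\rho)^{1/\beta}$ and $I(\lambda)=B\lambda$. Under flexible use it does not invest, and $\mathrm{SW}\le(\rho/N_f)\,\mathrm{SW}^\circ$. Reserving its whole license for small-cells multiplies equilibrium welfare by $(2-\alpha)N_f$.*

The proof is in Appendix E. The factor approaches two as $\alpha\to0$ and $N_f\to1$. Flexible spectrum gives the SP a profitable alternative to building, and the set-aside removes it.

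### B. Competitive Scenario

The next theorem determines what spectrum constraints can guarantee with any number of SPs.

**Theorem 3.** *Consider the single-area market.*

1. *Let $(\lambda^*,b^*)$ attain $\mathrm{SW}^\circ$, and set $\mathcal B_i=\{b_i^*\}$ for all $i$. Then every equilibrium satisfies $\mathrm{SW}\ge\kappa\,\mathrm{SW}^\circ$.*
2. *For every $\alpha$ and $\epsilon>0$, there is a market in which every equilibrium, under every choice of constraints, satisfies $\mathrm{SW}\le(\kappa+\epsilon)\,\mathrm{SW}^\circ$.*
3. *$\kappa>2/e$, and $\kappa\to2/e$ as $\alpha\to0$.*

The proof is in Appendix F. Fixing the split makes each SP's cost convex in its small-cell capacity. This removes the increasing returns behind Proposition 2, and the worst remaining loss is that of ordinary monopoly pricing. The regulator needs to know demand and costs, but it sets no prices, mandates no deployment and pays no subsidy.

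## V. Conclusions

With a common $\alpha$-fair utility, convex costs and market-clearing prices, competitive investment in a HetNet retains at least a third of the optimal welfare. We found the exact worst case for each $\alpha$. In the single-area market the sharp uniform guarantee is $1/e$, and well-chosen spectrum constraints double it. An assessment of spectrum constraints that holds investment fixed can therefore get the sign of their effect wrong.

Several questions remain. Theorem 3 bounds the splits from both sides, and we do not know whether set-asides alone always guarantee $2/e$ under competition. The exact worst case for each $\alpha$ is also open in the single-area market, and in general networks with divisible licenses when $\alpha>1/2$. Finally, users with different values of $\alpha$ would require a substitute for identity (2).

## Appendix A: Proofs of Lemma 1 and Proposition 1

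*Lemma 1.* (a) Each unit of rate delivered to class $u$ sells at price $r_u^{-\alpha}$, and optimal rates scale linearly with $z$.

(b) Let $r'_u$ be the rates under $z'$. Concavity gives $(r'_u)^\beta\le\alpha r_u^\beta+\beta r'_ur_u^{-\alpha}$. Multiply by $n_u$ and sum, using $r_u^{-\alpha}\le p_k(z)$ for every $k\in\mathcal K_u$.

(c) Let $A=\{u:r'_u<r_u\}$, and let $K$ be the set of services that supply some class of $A$ under $z$. Suppose $k\in K$ supplies $u\in A$ under $z$ and supplies $u'$ under $z'$. Services supply only their lowest-rate classes, so
$$r'_{u'}\le r'_u<r_u\le r_{u'},$$
and hence $u'\in A$. It follows that
$$\sum_{u\in A}n_ur'_u\ge\sum_{k\in K}z'_k\ge\sum_{k\in K}z_k\ge\sum_{u\in A}n_ur_u .$$
Thus $A$ is empty. Rates weakly rise, so prices weakly fall.

(d) The classes supplied by $k$ have rate $p_k^{-1/\alpha}$. Hence $p_k(z)\le(\sum_un_u/z_k)^\alpha$, which gives the stated bound term by term. Rates are continuous in capacity by the maximum theorem. So $w_kp_k(w+z)$ is continuous where $w_k>0$, and the bound gives continuity where $w_k=0$. ∎

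*Proposition 1.* By Lemma 1(d), revenue grows sublinearly in $\lambda_i$, while cost grows at least linearly. So there is a constant $L$ such that the revenue of SP $i$ is always at most $L+I_i(\lambda_i)/2$. Not investing guarantees nonnegative profit. Hence the expected equilibrium cost of each SP is at most $2L$, and its expected revenue is finite.

Any investment costing more than $2L$ loses money, so first restrict investments to the compact sets $\{\lambda_i:I_i(\lambda_i)\le2L\}$. By [16], a finite-horizon game with finitely many players, observed past actions, compact metric action sets and continuous payoffs has a subgame perfect equilibrium when public randomization is available.

Each excluded bandwidth subgame has a mixed Nash equilibrium by Glicksberg's theorem. The equilibrium correspondence has a closed graph and compact values, so it has a measurable selection. Use this selection in the excluded subgames. No SP gains by entering them. ∎

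## Appendix B: Proof of Theorem 1, Part 1

The left side of (3) tends to $0$ as $\tau\to0$ and equals $1+\alpha$ at $\tau=1$. Its derivative is
$$\beta+2\alpha\tau\Big(2+\beta\ln\frac{1-\alpha\tau}{\beta\tau}\Big)-\frac{\alpha\beta\tau}{1-\alpha\tau},$$
which is positive because $1-\alpha\tau\ge\beta$. So $\tau$ is well defined.

**Step 1: prices that no reaction can undercut.** Fix an equilibrium, and let $\lambda_i$ be its random investments. Let $F_i$ be the macro-cell capacity vector of SP $i$ at its smallest permitted splits. Let $G_i(\cdot)$ be its small-cell capacity vector at its largest permitted splits, as a function of its densities. Both are padded with zeros to vectors indexed by $\mathcal K$.

Write $\vee$ for the coordinatewise maximum. For $0<\theta\le1$ put
$$F=\sum_iF_i,\qquad G=\sum_iG_i(\lambda_i^*),\qquad H(\theta)=\sum_iG_i(\lambda_i\vee\theta\lambda_i^*),$$
$$\hat z(\theta)=F+H(\theta),\qquad \hat p(\theta)=p(\hat z(\theta)).$$

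Suppose SP $i$ draws $\lambda_i$ as in the equilibrium, but then installs any densities at most $\lambda_i\vee\theta\lambda_i^*$. The other investments do not change, since they are chosen simultaneously. Whatever splits follow, total capacity is at most $\hat z(\theta)$. By Lemma 1(c), prices are at least $\hat p(\theta)$.

Convexity and separability of the costs give
$$I_i(\theta\lambda_i^*)\le\theta I_i(\lambda_i^*),\qquad I_i(\lambda_i\vee\theta\lambda_i^*)\le I_i(\lambda_i)+\theta I_i(\lambda_i^*).$$

Consider four deviations of SP $i$:

- install nothing and use the smallest splits;
- install $\lambda_i\vee\theta\lambda_i^*$ and use the largest splits;
- install $\theta\lambda_i^*$ and use the largest splits;
- install $\theta\lambda_i^*$ and use the planner's splits, which supplies at least $\theta z_i^*$.

None is profitable. Summing over $i$ gives, respectively,
$$\mathbb E[F\cdot\hat p(\theta)]\le\Pi, \tag{5}$$
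$$\mathbb E[H(\theta)\cdot\hat p(\theta)]\le\Pi+\bar C+\theta C^*=\bar R+\theta C^*, \tag{6}$$
$$\theta\,\mathbb E[G\cdot\hat p(\theta)]\le\Pi+\theta C^*, \tag{7}$$
$$\theta\,\mathbb E[z^*\cdot\hat p(\theta)]\le\Pi+\theta C^*. \tag{8}$$

**Step 2: integrating over the scale of the deviation.** Let $\psi(\theta)=\mathbb E\,R(\hat z(\theta))$. By Lemma 1(a), (5) and (6),
$$\psi(\theta)\le\Pi+\bar R+\theta C^*. \tag{9}$$
For $\theta<\theta'\le1$ we have $0\le\hat z(\theta')-\hat z(\theta)\le(\theta'-\theta)G$. Lemma 1(a), (b) and inequality (7) then give
$$\psi(\theta')-\psi(\theta)\le\beta(\theta'-\theta)\Big(\frac\Pi\theta+C^*\Big).$$
Let $h\ge1$. Apply (9) at $\theta/h$, and sum the last inequality over finer and finer partitions of $[\theta/h,\theta]$. The result is
$$\psi(\theta)\le(1+\beta\ln h)\,\Pi+\bar R+\Big(\beta+\frac\alpha h\Big)\theta C^*. \tag{10}$$

**Step 3: comparison with the optimum.** Let $0<t\le1$. Apply Lemma 1(b) with $z=\hat z(\theta)$ and $z'=\theta z^*/t$. Multiply by $t$, take expectations and use (8):
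$$\theta^\beta t^\alpha R^*\le\alpha t\,\psi(\theta)+\beta(\Pi+\theta C^*).$$
By (2), $\Pi\le V$ and
$$\beta\Pi+\alpha t\bar R=tV+\beta(1-t)\Pi\le(\beta+\alpha t)V .$$
Substituting (10) therefore gives
$$\theta^\beta t^\alpha R^*\le A_1V+A_2\,\theta C^*,$$
where
$$A_1=\beta+\alpha t(2+\beta\ln h),\qquad A_2=\beta+\alpha t\Big(\beta+\frac\alpha h\Big).$$

Choose $\theta=t(\beta/A_2)^{1/\alpha}\le1$. Then $\theta^\beta t^\alpha=t(\beta/A_2)^\gamma$ and $A_2\theta=\beta t(\beta/A_2)^\gamma$. Since $R^*-\beta C^*=\beta\,\mathrm{SW}^*$, we obtain
$$\mathrm{SW}\ge g(t,h)\,\mathrm{SW}^*,\qquad g(t,h)=\frac t{A_1}\Big(\frac\beta{A_2}\Big)^{\gamma}. \tag{11}$$

Finally, take $t=\tau$ and $h=(1-\alpha\tau)/(\beta\tau)>1$. Equation (3) says that $A_1=1/\tau$, and direct substitution gives $A_2=\beta/(1-\alpha\tau)$. Hence $g(\tau,h)=\eta$. ∎

## Appendix C: Proof of Theorem 1, Parts 2 and 3

Put $v=\alpha\eta$ and $h=(1-\alpha\tau)/(\beta\tau)$. Let $\mathcal B=[0,1]$ if $\alpha\le1/2$, and $\mathcal B=\{0,1\}$ otherwise.

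**Step 1: a distribution of macro-cell rates.** For $0<r<1$ define
$$Q(r)=\frac{v}{r^{-\alpha}-1},\qquad \sigma=\frac{1-r^\alpha}{\alpha}.$$
Then
$$Q=\eta\Big(\frac1\sigma-\alpha\Big),\qquad Q'=\frac{\eta}{\sigma^2r^\beta}=\frac\eta{\sigma^2(1-\alpha\sigma)^\gamma}.$$
Let $r_1<r_2$ correspond to $\sigma=1$ and $\sigma=\tau$. The logarithmic derivative of $\sigma^2(1-\alpha\sigma)^\gamma$ is $2/\sigma-\beta/(1-\alpha\sigma)$, which is positive on $(0,1]$. Hence $Q$ is convex on $[r_1,1)$. Also
$$Q'(r_1)=\eta/\rho,\qquad Q(r_1)=r_1Q'(r_1)=\gamma v,\qquad Q'(r_2)=1 .$$

Let $\xi\ge0$ be a random variable whose distribution function equals $Q'(r_1)$ on $[0,r_1]$ and $Q'(r)$ on $[r_1,r_2]$. It takes values in $\{0\}\cup[r_1,r_2]$. Integrate by parts, using $r^{-\alpha}=1+v/Q$ and $Q(r_2)/Q(r_1)=h$:
$$\begin{aligned}
\mathbb E\,\xi^\beta&=\big[r^\beta Q'\big]_{r_1}^{r_2}-\beta\int_{r_1}^{r_2}\Big(1+\frac vQ\Big)Q'\,dr\\
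&=\eta\Big(\frac1{\tau^2}-\frac\beta\tau-\alpha-\alpha\beta\ln h\Big)=v .
\end{aligned}$$
The last equality follows from (3).

Let $q(r)=\mathbb E(r-\xi)_+$. It equals $\eta r/\rho$ on $[0,r_1]$ and $Q(r)$ on $[r_1,r_2]$. On $[r_2,1)$ it is a tangent line of $Q$, so it is at most $Q$. We claim that
$$q(r)\big(r^{-\alpha}-1/b\big)\le bv\qquad\text{for all } r>0 \text{ and } b\in\mathcal B\setminus\{0\}. \tag{12}$$
For $r\le r_1$, the left side is at most $vb^\gamma$ by (1). For $r\ge r_1$, we have $q(r)(r^{-\alpha}-1)\le v$ and $q(r)\ge\gamma v$, so the left side is at most $v-\gamma v(1-b)$. Both bounds are at most $bv$ when $b=1$ or $\gamma\ge1$. This proves (12).

**Step 2: the network.** Fix $\delta>0$. By rounding, choose a finitely valued $\tilde\xi$ with
$$(1+\delta)\xi\le\tilde\xi\le(1+2\delta)\xi .$$
Put $\tilde v=\mathbb E\,\tilde\xi^\beta$, so that $v<\tilde v\le(1+2\delta)v$. Take $N$ so large that
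$$(1-1/N)(1+\delta)\ge1,\qquad v+\frac{\tilde v}{N-1}\le\tilde v. \tag{13}$$

There are $N$ SPs and $N$ regions. Each region has a unit mass of users, divided into classes according to the distribution of $\tilde\xi$. A class $u$ with value $\tilde\xi_u>0$ has its own macro-cell service. Each region also has one small-cell service, accessible to all its users.

SP $i$ holds one license, with permitted splits $\mathcal B$. Its coefficient is $n_u\tilde\xi_u/N$ for the macro-cell service of each class $u$ in every region. Its coefficient is $1$ for the small-cell service of region $i$, and $0$ for the other small-cell services. All costs are $I_{ik}(\lambda)=\lambda$.

**Step 3: no investment is an equilibrium.** Select a Nash equilibrium measurably in every bandwidth subgame. By Lemma 1(a) and (c), for $0<t\le1$,
$$tw\cdot p(tw+z)\le tw\cdot p(tw+tz)=t^\beta\,w\cdot p(w+z).$$
So an SP with no small-cells strictly prefers $b=0$, whatever the others do. If nobody invests, each SP earns $\tilde v$.

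Suppose SP $i$ alone invests and then uses split $b$. Every macro-cell capacity is multiplied by $1-b/N$, and small-cells can only lower prices. Its macro-cell revenue is therefore at most
$$(1-b)(1-b/N)^{-\alpha}\tilde v\le(1-b)\tilde v+\frac{b\tilde v}{N-1}.$$

Small-cell capacity $y>0$ costs at least $y/b$. It lifts the lowest rates in region $i$ to a common level $r$, and it sells at price $r^{-\alpha}$. By (13),
$$y=\mathbb E\big(r-(1-b/N)\tilde\xi\big)_+\le q(r).$$
By (12), small-cell revenue less investment cost is at most $bv$. This also holds if $y=0$. By (13), total profit is at most $\tilde v$, so the deviation does not pay.

This subgame perfect equilibrium has welfare $N\tilde v/\beta$. A planner can take $b=1$ and unit density in each SP's own region, obtaining $N(1/\beta-1)=N\alpha/\beta$. Efficiency is thus at most $\tilde v/\alpha\le(1+2\delta)\eta$. This proves part 2.

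**Step 4: the bound $1/3$.** Inequality (11) holds in every network, so part 2 implies $\eta\ge g(t,1)$ for all $t\in(0,1]$.

If $\alpha\ge1/2$, then $\gamma\le1$ and $2^\gamma\le1+\gamma$. Hence
$$g(\gamma,1)=\frac{1+\gamma}{3\cdot2^\gamma}\ge\frac13 .$$

If $\alpha\le1/2$, write $g(\beta,1)=e^{-\phi(\alpha)}$, where
$$\phi(\alpha)=\ln(1+2\alpha)+\Big(\frac1\alpha-1\Big)\ln(1+\alpha).$$
The trapezoid bound $\ln(1+\alpha)\le\alpha(2+\alpha)/(2+2\alpha)$ gives
$$\phi'(\alpha)\ge\frac{1-2\alpha}{2(1+\alpha)(1+2\alpha)}\ge0 .$$
So $\phi(\alpha)\le\phi(1/2)=\ln3$. ∎

## Appendix D: Proof of Theorem 2

Here $F$ denotes the largest permitted total macro-cell capacity. The following lemma gives a revenue guarantee that holds under both separate and mixed service.

**Lemma 2.** *Suppose an SP supplies $(x,y)$, and its rivals supply at most $Z$ in the two services combined. If $0\le a\le x$ and $0\le d\le x+y-a$, then*
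$$xp_M+yp_S\ge aP_m(F)+dP_f(d+Z).$$

*Proof.* The right side increases with $d$, so take $d=x+y-a$. Revenue is at least $ap_M+dp_S$, and $p_M\ge P_m(F)$. This settles the case $s\le d+Z$.

Otherwise let $\Delta=s-d-Z>0$. Since $Y\le d+Z<s$, service is mixed, with a common price $p$. From $m+s\le a+d+Z$ we get $m\le a-\Delta$. Bernoulli's inequality gives
$$aP_m(F)\le aP_m(a)\le ap\,(1-\Delta/a)^\alpha\le p(a-\alpha\Delta).$$
For $d>0$ it also gives
$$dP_f(d+Z)=dp\Big(1+\frac\Delta{d+Z}\Big)^\alpha\le p(d+\alpha\Delta),$$
and this bound is trivial for $d=0$. The two bounds sum to $p(a+d)$, which is the revenue. ∎

Fix an equilibrium. Any SP can decline to invest and use its smallest split. Since $p_M\ge P_m(F)$ always, summing over SPs gives
$$V\ge\Pi\ge FP_m(F). \tag{14}$$

The optimum has positive capacity, because marginal utility at zero is infinite. Hence $s^*>0$. Put
$$\theta=\beta\rho,\qquad a_i=x_i^*m^*/X^*,\qquad d_i=\theta(x_i^*+y_i^*-a_i),$$
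with $a_i=0$ if $X^*=0$. Then $\sum_ia_i=m^*$ and $D:=\sum_id_i=\theta s^*$. The plan $(\theta\lambda_i^*,b_i^*)$ costs at most $\theta I_i(\lambda_i^*)$, and it satisfies the hypotheses of Lemma 2 with $(a,d)=(a_i,d_i)$.

For the random equilibrium investments, define
$$Z_i=\max_{b\in\mathcal B_i}B_i(1-b+\lambda_ib),\qquad H=\sum_i\max\{Z_i,d_i\}.$$
However they react, the rivals of SP $i$ supply at most $\sum_{j\ne i}Z_j$. Applying Lemma 2 to each SP's deviation to its plan, and summing, gives
$$\Pi\ge m^*P_m(F)+\mathbb E[DP_f(H)]-\theta C^*. \tag{15}$$

Now consider a second deviation. SP $i$ draws $\lambda_i$. If $Z_i\ge d_i$, it keeps $\lambda_i$ and uses a split attaining $Z_i$. Otherwise it switches to the plan. By Lemma 2 with $a=0$, its revenue is at least $\max\{Z_i,d_i\}P_f(H)$. Its cost is at most $I_i(\lambda_i)+\theta I_i(\lambda_i^*)$. Summing gives
$$\bar R\ge\mathbb E[HP_f(H)]-\theta C^*. \tag{16}$$

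The weighted AM–GM inequality gives
$$(\beta D+\alpha H)P_f(H)\ge R_f(D)=\rho R_f(s^*).$$
Adding $\beta$ times (15) to $\alpha$ times (16) therefore yields
$$V\ge\beta m^*P_m(F)+\rho\big(R_f(s^*)-\beta C^*\big).$$
A second use of AM–GM gives
$$\big(\beta m^*+\alpha\rho^{1/\alpha}F\big)P_m(F)\ge\rho R_m(m^*),$$
where both sides vanish if $F=0$. Adding $\alpha\rho^{1/\alpha}$ times (14) to the bound on $V$, we obtain
$$(1+\alpha\rho^{1/\alpha})V\ge\rho\,(R^*-\beta C^*).$$
This is the stated guarantee.

To compare it with $1/e$, expand $\ln(1-\alpha)$ to get
$$\ln(e\rho)=\sum_{j\ge1}\frac{\alpha^j}{j(j+1)}>\frac\alpha2. \tag{17}$$
By convexity, $-\ln(1-\alpha/e)\le-\alpha\ln(1-1/e)<\alpha/2$. Hence $\rho(e-\alpha)>1$, and so
$$e\rho>1+\alpha\rho\ge1+\alpha\rho^{1/\alpha}.$$
Equation (17) also shows that $\rho\to1/e$ as $\alpha\to0$. The upper bound follows from Proposition 2 on letting $N_f\to1$. ∎

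## Appendix E: Proof of Proposition 2

Since $N_m+N_f=1$, Hölder's inequality bounds revenue by $(X+Y)^\beta$. Under flexible use, not investing earns $B^\beta=\alpha\rho$.

A density $0<\lambda\le1$ adds cost and cannot raise total capacity above $B$. For $\lambda>1$, revenue is strictly less than $(\lambda B)^\beta$. Indeed, either $b<1$ and total capacity is below $\lambda B$, or $b=1$ and revenue is $N_f^\alpha(\lambda B)^\beta$. By (1), profit is then strictly less than $\alpha\rho$.

So the monopolist does not invest, and $\mathrm{SW}=\alpha\rho/\beta$. A planner can take $b=1$ and $Y=N_f$, which gives $\mathrm{SW}^\circ\ge N_f\alpha/\beta$.

Under the set-aside, the monopolist maximizes $N_f^\alpha Y^\beta-Y$ and chooses $Y=N_f\beta\rho$. Welfare becomes
$$N_f\Big(\frac\rho\beta-\beta\rho\Big)=(2-\alpha)N_f\,\frac{\alpha\rho}\beta .\qquad∎$$

## Appendix F: Proof of Theorem 3

**Part 1.** Stars now refer to the unconstrained optimum. The constraints fix $x_i=x_i^*$, so $X=X^*$. Note that $\kappa\le(1+\beta)e^{-\beta}\le1$. Put $d_i=\kappa y_i^*$ and $D=\kappa Y^*$.

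For $0<\delta<1$, let SP $i$ replace its equilibrium draw $\lambda_i$ by $(1-\delta)\lambda_i+\delta\kappa\lambda_i^*$. Its small-cell capacity changes by $\delta(d_i-y_i)$. Its cost changes by at most $\delta\big(\kappa I_i(\lambda_i^*)-I_i(\lambda_i)\big)$. Consider its change in revenue divided by $\delta$.

- If $d_i\le y_i$, prices weakly rise. The quotient is at least $p_S(d_i-y_i)$, which is at least minus the SP's revenue.
- If $d_i>y_i$, the quotient is nonnegative, since the marginal revenue of small-cell capacity is always at least $\beta p_S$. As $\delta\to0$ it tends to $p_S(1-\alpha\omega_i)(d_i-y_i)$.

Here $\omega_i=y_i/Y$ under separate service, and $\omega_i=(x_i+y_i)/(X+Y)$ under mixed service.

The quotients have an integrable lower bound, so Fatou's lemma applies. The event $X+Y=0$ has probability zero. On that event $X^*=0$, so some $d_i$ is positive and its quotient tends to $+\infty$, which would make the deviation profitable.

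Since none of the deviations is profitable, summing over $i$ gives
$$\bar C\le\kappa C^*-\mathbb E\Big[p_S(D-Y)-\alpha p_S\sum_i\omega_i(d_i-y_i)_+\Big].$$
As $V=\bar R-\beta\bar C$, it follows that $V\ge\mathbb E\,\Psi-\kappa\beta C^*$, where
$$\Psi=R(X,Y)+\beta p_S(D-Y)-\alpha\beta p_S\sum_i\omega_i(d_i-y_i)_+ . \tag{18}$$
It remains to prove that $\Psi\ge\kappa R^*$ pointwise.

We first prove an inequality for one market. Let $w_i,t_i\ge0$, with $w=\sum_iw_i>0$ and $T\ge\sum_it_i$. Let $p=(n/w)^\alpha$ for some $n>0$. Then
$$p\Big[\alpha w+\beta T-\alpha\beta\sum_i\frac{w_i}w(t_i-w_i)_+\Big]\ge\kappa^\alpha n^\alpha T^\beta. \tag{19}$$
To see this, let $\omega$ be the sum of $w_i/w$ over the indices with $t_i>w_i$. The sum in (19) is at most $\omega(T-\omega w)$. By weighted AM–GM, the left side is at least
$$p\big[\alpha(1+\beta\omega^2)w+\beta(1-\alpha\omega)T\big]\ge\big[(1+\beta\omega^2)(1-\alpha\omega)^\gamma\big]^\alpha n^\alpha T^\beta .$$
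The derivative of the last bracket in $\omega$ has the sign of $-(1-\omega)^2-\alpha\omega^2$. Its minimum on $[0,1]$ is therefore its value $\kappa$ at $\omega=1$. This proves (19).

*Mixed service.* Apply (19) with $w_i=x_i+y_i$, $t_i=x_i+d_i$, $n=N_m+N_f$ and $T=X+D$. Its left side is $\Psi$, and $T\ge\kappa(X^*+Y^*)$. With Hölder's inequality, this gives
$$\Psi\ge\kappa\,n^\alpha(X^*+Y^*)^\beta\ge\kappa R^* .$$

*Separate service.* Apply (19) with $w_i=y_i$, $t_i=d_i$, $n=N_f$ and $T=\kappa s^*=D+\kappa(X-m^*)$. This gives
$$\Psi\ge R_m(X)-\beta\kappa p_S(X-m^*)+\kappa R_f(s^*).$$
We have $\kappa p_S\le p_M$, and concavity gives $R_m(X)-\beta p_M(X-m^*)\ge R_m(m^*)$. Hence $\Psi\ge\kappa R^*$ in this case too.

**Part 2.** Take a monopolist with $N_m+N_f=1$ and $I(\lambda)=B\lambda$, and impose any constraint. Consider a profit-maximizing choice with $Y>0$. The first-order condition in $\lambda$ is $\beta p_S=1/b\ge1$, so $Y\le s\le\beta\rho$. The bound $Y\le\beta\rho$ also holds when $Y=0$.

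Cost is at least $Y$, revenue is at most $B^\beta+Y^\beta$, and $Y^\beta-\beta Y$ increases on $[0,1]$. Hence
$$\beta\,\mathrm{SW}\le B^\beta+\rho-\beta^2\rho=B^\beta+\alpha\kappa .$$
As in Appendix E, $\beta\,\mathrm{SW}^\circ\ge N_f\alpha$. Taking $B$ close to zero and $N_f$ close to one proves the claim.

**Part 3.** By (17),
$$\ln\frac{e\kappa}2=\ln(e\rho)+\ln\Big(1-\frac\alpha2\Big)=\sum_{j\ge1}\frac{\alpha^j}j\Big(\frac1{j+1}-\frac1{2^j}\Big).$$
This sum is positive and tends to zero as $\alpha\to0$. ∎
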